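# Exact Unlearning with Worst-Case Runtime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ullah, Mai, Rao, Rossi and Arora showed that a convex model can be kept distributed exactly as if retrained, under insertions and deletions, with an *expected* number of gradient queries per edit that vanishes as the dataset grows. Their algorithms occasionally retrain in full. We show that expensive edits are unavoidable. Consider $G$-Lipschitz, $L$-smooth convex losses on a high-dimensional domain of diameter $D$, and excess risk $\alpha$. For every dataset size $n\ge(GD/\alpha)^2$, the optimal *worst-case* number of queries per edit is $\min\{(GD/\alpha)^2,\,LD^2/\alpha\}$, up to factors polylogarithmic in $n$. Without smoothness this is the cost of retraining. The lower bound allows arbitrary randomized algorithms and arbitrary metadata, and it also shows how often expensive edits must occur. The obstruction comes from insertions: for deletions alone, we achieve the dimension-free expected cost of Ullah et al., plus a constant, in the worst case.

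## 1 Introduction

A service that trains on personal records has to follow those records as they are added, corrected and withdrawn. Exact unlearning asks that, after each edit, the system be distributed as though it had just been trained on the current data.

Ullah et al. [U+21] achieved this for convex risk minimization by coupling the runs of a total variation (TV) stable learner. Most edits pass a cheap test, and a $\rho$ fraction trigger recomputation. They point out a caveat: their runtime is an expectation, whereas retraining and the approximate method of [NRS21] have deterministic runtimes. A service with a deadline for each request must still provision for a full retraining.

The usual remedy in data structures is to spread rare rebuilds over many operations. Here the remedy is problematic, since an unfinished rebuild is evidence of a recent edit. It is not clear whether a different learner, or more metadata, can hide that evidence.

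**Problem statement (informal).** We seek an accurate learner and an exact unlearning algorithm that serves *every* edit within a fixed budget of gradient queries. How small can the budget be?

### 1.1 Our contributions

Write $N=(GD/\alpha)^2$ for the cost of training by stochastic gradient descent (SGD), and put $\kappa=LD^2/\alpha$ and $K=\min\{N,\kappa,n\}$. For $n\ge N$, the dimension-free bounds are as follows.

| Edits | Guarantee | Queries per edit | Reference |
|---|---|---|---|
| Insertions and deletions | expected | $O(N^2/n)$ | [U+21] |
| Insertions and deletions | worst case | $\Omega(K/\log^2 n)$ | Theorem 1 |
| Insertions and deletions | worst case | $O(K\log^2 n)$ | Theorem 2 |
| Deletions | worst case | $O(1+N^2/n)$ | Theorem 3 |

**Worst-case complexity.** The speedup of [U+21] is the factor $\rho\approx N/n$. We prove that it has no worst-case analogue: enlarging the dataset saves at most logarithmic factors. An algorithm that merges shards along a binary tree matches the lower bound.

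**Frequency of expensive edits.** Some fixed insertion costs $\tilde\Omega(K)$ with probability $\tilde\Omega(K/n)$. When $\kappa\ge N$, the algorithm *sub-sample-GD* of [U+21] is therefore optimal, up to logarithms, both in how often it recomputes and in how much it recomputes.

**Insertions versus deletions.** Take $G=D=1$ and $n=\alpha^{-4}$. A stream of deletions can be served with $O(1)$ queries each. If insertions are allowed, the worst-case cost is $\tilde\Theta(n^{1/4})$ for $L=1$, and $\tilde\Theta(\sqrt n)$ without smoothness.

### 1.2 Related work

The closest works are [U+21] and its sequel [UA23]. For smooth losses, the latter obtains excess population risk $\tilde O(1/\sqrt n+\sqrt d/(\rho n))$ at expected cost $\tilde O(\rho n)$. It also gives a variant that makes insertions cheaper by relaxing their guarantee. Neither paper proves a query lower bound for unlearning. The lower bounds of [U+21] concern the risk of TV-stable learners, and we do not assume stability. Sharding [B+21] bounds the work per edit, but does not by itself preserve accuracy.

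Recent lower bounds address the statistical cost of unlearning [RKL26], its memory requirements [RSS26], and approximate first-order methods without access to the forgotten data [V+26]. Poisoned data can force a particular certified method to retrain [MRA22]. We know of no earlier separation between expected and worst-case cost for exact unlearning of convex models.

Exact unlearning is a form of history independence [NT01]. Lower bounds for history-independent heaps and queues appear in [BP03]. Standard deamortization methods [Ove83, BFH19] are not designed to preserve this property. We credit individual techniques in Section 4.

## 2 Problem setup and preliminaries

### 2.1 Edit requests and exact unlearning

A dataset is a finite set, and an edit inserts or deletes one point. As in [U+21], the stream of edits is fixed in advance and dataset sizes stay in $[n/2,2n]$. A *procedure* consists of a learner $\mathbf A$ and an update algorithm $\mathbf U$. The learner maps a dataset to a state, which is a model together with metadata. The update algorithm maps a state and an edit to a new state.

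**Definition 1 (Exact unlearning).** A procedure is *exact* if, whenever an edit $e$ turns $S$ into $S'$, the states $\mathbf U(\mathbf A(S),e)$ and $\mathbf A(S')$ have the same law. It is *model-exact* if the models in these two states have the same law.

The first notion is that of [U+21], and it extends to streams by induction. Our algorithms are exact. Our lower bound needs only model-exactness.

### 2.2 Convex risk minimization

Let $\mathcal W\subset\mathbb R^d$ be closed and convex with diameter at most $D$. A loss $f$ is *admissible* if each $f(\cdot,z)$ is convex, $G$-Lipschitz and $L$-smooth on $\mathbb R^d$. Put
$$F_S(w)=\frac1{|S|}\sum_{z\in S}f(w,z),\qquad \operatorname{gap}(w)=F_S(w)-\min_{\mathcal W}F_S .$$
A procedure is *$\alpha$-accurate* if, for every admissible $f$ and every $S$, the learner returns $w\in\mathcal W$ with $\mathbb E\operatorname{gap}(w)\le\alpha$.

We use the first-order oracle model. Data points are identifiers, and a query $(w,z)$ returns $f(w,z)$ and $\nabla f(w,z)$. Here $w\in\mathbb R^d$ is arbitrary, and $z$ belongs to the dataset or is named in the current edit. The *cost* of an operation is its number of queries. Memory and all other computation are free. Throughout, $N,\kappa\ge1$ and $n\ge4$.

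## 3 Main results

**Theorem 1 (Main theorem).** *Let $T\ge2$ be an integer such that $k:=K/(68T)^2\ge4$. Let $\mathcal W$ be the origin-centered ball of diameter $D$ in dimension $d\ge(Q+n)n^{6T}$. Consider any $\alpha$-accurate, model-exact procedure whose learner makes at most $Q$ queries. There are an admissible loss, a dataset $S$ of $n$ points and a point $z\in S$ such that inserting $z$ into $S\setminus\{z\}$ costs more than*
$$U:=\frac k{64}\Big(\frac kn\Big)^{1/(T-1)}$$
*with probability at least $k/(100T^2n)$.*

**Choice of $T$:** Take $T=1+\lceil\ln n\rceil$, which is allowed once $K$ exceeds a constant multiple of $\log^2n$. Then the insertion costs $\Omega(K/\log^2n)$ with probability $\Omega(K/(n\log^4n))$. For polynomial $Q$, the dimension is quasi-polynomial. If $n$ and $Q$ are polynomial in $K$, then for any fixed $\epsilon>0$ a constant $T$ gives cost $\Omega(K^{1-\epsilon})$ in polynomial dimension.

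**Comparison with retraining:** If $\kappa\ge N$ and $n\ge N$, no procedure beats retraining in the worst case by more than $O(\log^2n)$. This covers the class of all Lipschitz convex losses. Moreover, our hard losses are nonnegative and have optimal risk zero. On such problems SGD needs only $O(\min\{N,\kappa\})$ queries [SST10], so for them the same conclusion holds at every level of smoothness.

**Approximate unlearning:** The proof compares the retrained and updated models on one event per inserted point. It therefore also applies to $(1,\delta)$-approximate unlearning in the sense of [NRS21] when $\delta\le k/(100T^2n)$, with a constant-factor loss in the probability.

**Theorem 2 (Upper bound).** *For $n\ge N$ and every dimension, there is an exact, $\alpha$-accurate procedure with training cost $O(N)$ in which every insertion and deletion costs $O(K\log^2n)$.*

**Theorem 3 (Deletions only).** *For every dimension, there is an exact, $\alpha$-accurate procedure for streams of deletions with training cost $O(N)$ in which every deletion costs $O(1+N^2/n)$. Smoothness is not needed.*

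The cost bounds in Theorems 2 and 3 hold for every outcome of the randomness.

## 4 Main ideas

### 4.1 Any point could have arrived last

Suppose each insertion costs at most $U$. Just after $j$ is inserted, at most $U$ points have been queried at locations that depend on $j$. If this fact can be read from the model, then exactness transfers it to the retrained model. The law of that model does not depend on which point came last, so the fact holds for all $j$ simultaneously. This use of symmetry is in the spirit of backwards analysis [Sei93].

### 4.2 A loss that records the order of queries

We index coordinates by words whose letters are data points. A gradient of point $i$ can prepend the letter $i$ to a word, but cannot prepend any other letter. The model then records which points were queried on top of which others.

If each letter can be preceded by only $U$ letters, the model contains at most $nU^{T-1}$ words of length $T$. We arrange that accuracy requires about $k^T$ such words. The dataset size enters this comparison only once, while the ratio $U/k$ enters $T-1$ times. Hence $T\approx\log n$ removes the benefit of a large dataset.

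The loss combines a chain, as in classical oracle lower bounds [Nes04, WS16], with the creation and annihilation operators of the full Fock space [VDN92]. To handle arbitrary algorithms, we reveal a random rotation one direction at a time, adapting the block Krylov reduction of [C+23].

### 4.3 Bounded influence and deliberate lag

To match the lower bound, each point must influence few queries. We train on shards of size about $\kappa$ and merge them in pairs. Trees of shards were used for unlearning in clustering by [GGVZ19]. Our merge step uses the control variates of [JZ13] and a recursive gradient estimate as in [NLST17].

For deletions, we rebuild gradually. The learner stops at a random stage, drawn from the stationary law of the rebuilding process. An unfinished run is then exactly as likely after fresh training as after a deletion.

## 5 Constructions and algorithms

The propositions in this section are proved in the appendices.

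### 5.1 The hard instance

Rescaling $w$ preserves $N$ and $\kappa$, so assume $D=2$. With $k,T,U,Q$ as in Theorem 1, put
$$\theta=k^{-1/2}\le\tfrac12,\qquad c=T^{-1/2},\qquad \gamma=\frac{c}{16n^T},\qquad q=Q+n .$$

Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. The dataset is $S=[n]$, and $v_i=e_i+\theta e_0$ for $i\in S$. Define
$$\mathcal H=\bigoplus_{t=1}^T(\mathbb R^{n+1})^{\otimes t},\qquad p=\dim\mathcal H\in[n^T,\,2(n+1)^T].$$
A *word* is a string $\omega=i_1\cdots i_t$ over $[n]$ with $1\le t\le T$. Write $v_\omega=v_{i_1}\otimes\cdots\otimes v_{i_t}$, and define $e_\omega$ in the same way. For any two words,
$$\langle v_\omega,e_{\omega'}\rangle=\mathbf 1\{\omega=\omega'\}.\tag{1}$$

Let $C_i$ contract the first tensor factor with $v_i$, so that $C_i(u\otimes y)=\langle v_i,u\rangle y$. For $x=(x_1,\dots,x_T)\in\mathcal H$, set $x_0:=c$ and define the residual
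$$A_ix-b:=(C_ix_t-\theta x_{t-1})_{t=1}^T,\qquad b=(\theta c,0,\dots,0).$$
The linear map $A_i$ has norm at most $\sqrt{1+\theta^2}+\theta\le2$.

We take $M=1+\lceil16pq/\gamma^2\rceil$ copies of $\mathcal H$. Since $n\ge K\ge4\cdot136^2$, we have $pM\le qn^{6T}\le d$. View the first $pM$ coordinates of a vector in $\mathbb R^d$ as a $p\times M$ matrix $X$. Write $[y,0]$ for the matrix whose first column is $y$ and whose other columns vanish. Define
$$\phi_i(X)=h\big(\|A_iX-[b,0]\|_F\big),\qquad h(s)=\int_0^s\min\{Lu/4,\;G/2\}\,du .$$
The function $\phi_i$ ignores the remaining coordinates. Finally, for an orthogonal matrix $R$, let
$$f_R(w,i)=\phi_i(Rw).$$

The Huber function $h(\|\cdot\|)$ is convex, $G/2$-Lipschitz and $L/4$-smooth. Hence $f_R$ is admissible. The unit vector $x^*=(c\,e_0^{\otimes t})_{t=1}^T$ makes every residual zero, so $\min_{\mathcal W}F_S=0$.

For a model $w$, let $x[w]\in\mathcal H$ be the first column of $Rw$.

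**Definition 2 (Heavy letters).** A word $\omega$ of length $T$ is *visible* in $w$ if $|\langle x[w],e_\omega\rangle|>\gamma$. A letter $j$ is *heavy* for $w$ if more than $U$ distinct letters occur immediately before $j$ in visible words.

**Proposition 1.** *Suppose $w\in\mathcal W$, $F_S(w)\le2\alpha$, and $x[w]$ is within distance $\gamma$ of the span of the $v_\omega$. Then more than $k/(32T^2)$ letters are heavy for $w$.*

**Proposition 2.** *Let $R$ be Haar distributed and put $\delta_0=2\exp(-n^T/2)$. Consider any procedure with models in $\mathcal W$ whose learner makes at most $Q$ queries.*

1. *With probability at least $1-\delta_0$, the model $w$ trained on $S$ has $x[w]$ within distance $\gamma$ of the span of the $v_\omega$.*
2. *Fix $j$, train on $S\setminus\{j\}$, and insert $j$. The probability that the insertion costs at most $U$ and $j$ is heavy for the updated model is at most $\delta_0$.*

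### 5.2 *merge-SGD*

Take a complete binary tree of height $J$. Each node owns $2m$ *slots*, and each slot holds a data point. The total number of slots is $B<4m2^J$. Every node computes a model $w$ and an estimate $g$ of $\nabla F_S(w)$.

**Algorithm 1 (*merge-SGD*).**

1. At a leaf, run projected SGD on the first $m$ slots, from a fixed starting point and with step $D/(G\sqrt m)$. Let $w$ be the average of the query points. Let $g$ be the average of $\nabla f(w,z)$ over the other $m$ slots.
2. At a node whose children hold $(w',g')$ and $(w'',g'')$, define
$$\hat g(u,z)=\nabla f(u,z)-\tfrac12\big(\nabla f(w',z)+\nabla f(w'',z)\big)+\tfrac12(g'+g'').$$
Start at $u_0=(w'+w'')/2$. Using the points $z_1,\dots,z_m$ in the first $m$ slots, compute
$$u_t=\operatorname{Proj}_{\mathcal W}\Big(u_{t-1}-\frac{\hat g(u_{t-1},z_t)}{21L}\Big).$$
Let $w=\frac1m\sum_{t=1}^mu_t$. Let $g$ be the average of $\hat g(w,z)$ over the other $m$ slots.
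3. Output the model at the root.

Each node costs at most $6m$ queries.

**Proposition 3.** *If the slots hold independent uniform points of $S$, the output satisfies*
$$\mathbb E\operatorname{gap}(w)\le\frac{2GD}{\sqrt{m2^J}}+\frac{100LD^2}{m}.$$

Independent sampling can put one point in many slots. We prevent this by conditioning a data-independent consistent hash of the kind used in [LV14].

Let $s_0=\lceil n/2\rceil$. Independently for each slot $\sigma$, draw $\psi_{s_0}(\sigma)$ uniformly from $[s_0]$. For $s_0<s\le2n$, let $\psi_s(\sigma)=s$ with probability $1/s$, and let $\psi_s(\sigma)=\psi_{s-1}(\sigma)$ otherwise. Call $\psi$ *balanced* if
$$|\psi_s^{-1}(i)|\le\ell:=6000+\lceil2\log_2n\rceil\qquad\text{for all }s,i.$$

**Algorithm 2 (Learning and unlearning with *merge-SGD*).**

1. To learn, draw $\psi$ conditioned on being balanced, and independently a uniform bijection $\pi:[s]\to S$, where $s=|S|$. Put $\pi(\psi_s(\sigma))$ in slot $\sigma$. Run Algorithm 1 and store $\psi$, $\pi$ and all pairs $(w,g)$.
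2. To insert $z$, append it to $\pi$ and swap position $s+1$ with a uniform position $i\in[s+1]$.
3. To delete $z=\pi(i)$, swap positions $i$ and $s$ and remove position $s$.
4. After either edit, reassign the slots using the new size and bijection. Recompute every node with a changed slot, and all its ancestors.

**Proposition 4.** *Let $B\le512n$. Algorithm 2 is exact, and every edit costs at most $12\ell m(J+1)$. Its expected excess risk is at most twice the bound in Proposition 3.*

### 5.3 *lagging-SGD*

Let $N_0=\lceil16N\rceil$, $U_0=\lceil N_0^2/n\rceil$ and $\lambda=1-2/n$. Define a random length $\tau\in[N_0]$ by
$$\Pr(\tau\ge s)=P(s):=\prod_{l\ge1}\lambda^{(s-lU_0)_+},\qquad 0\le s\le N_0 .$$

**Algorithm 3 (Learning and deletion with *lagging-SGD*).**

1. To learn, draw $\tau$ and independent uniform points $z_1,\dots,z_\tau\in S$. Run projected SGD from a fixed $w_1$ with steps $D/(G\sqrt t)$. Store the samples and iterates, and output $\frac1\tau\sum_{t\le\tau}w_t$.
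2. To delete $z$ from $S$, let position $t$ *fail* if $z_t=z$. Every other position independently survives with probability $\lambda/(1-1/|S|)$, and otherwise fails.
3. Let $\tau_0$ be the number of positions before the first failure, or $\tau$ if none fails. Keep those steps and discard the rest. Extend the run to length $\min\{\tau_0+U_0,N_0\}$ with fresh uniform points of $S\setminus\{z\}$, and output the new average.

**Proposition 5.** *Algorithm 3 is exact under deletions, and its expected excess risk is at most $4GD/\sqrt{N_0}$.*

## 6 Proofs of main results

### 6.1 Proof of Theorem 1

Draw $R$ from Haar measure and train on $S$. By Markov's inequality, $F_S(w)\le2\alpha$ with probability at least $1/2$. Propositions 1 and 2(1) give
$$\frac1n\sum_{j=1}^n\Pr(j\text{ is heavy for the trained model})\ge\Big(\frac12-\delta_0\Big)\frac{k}{32T^2n}.$$

For fixed $R$ and $j$, heaviness of $j$ is a property of the model alone. By model-exactness, it has the same probability after training on $S\setminus\{j\}$ and inserting $j$. Proposition 2(2) now gives
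$$\frac1n\sum_{j=1}^n\Pr(\text{inserting }j\text{ costs more than }U)\ge\frac{k}{64T^2n}-2\delta_0\ge\frac{k}{100T^2n}.$$
The last step uses $k\ge4$ and $\delta_0\le1/(100T^2n)$. Some fixed $R$ and $j$ attain at least this average. ∎

### 6.2 Proof of Theorem 2

If $400\kappa\ge64N$, retrain after each edit with $\lceil N\rceil=O(K)$ steps of SGD.

Otherwise $K=\kappa$. Use Algorithm 2 with $m=\lceil400\kappa\rceil$ and the least $J\ge0$ such that $m2^J\ge64N$. Then $m2^J\le128N$, so $B\le512N\le512n$ and training costs $O(N)$. By Propositions 3 and 4, the procedure is exact and has excess risk at most $2(\alpha/4+\alpha/4)=\alpha$. Each edit costs at most $12\ell m(J+1)=O(K\log^2n)$. ∎

### 6.3 Proof of Theorem 3

Use Algorithm 3. Proposition 5 gives exactness and excess risk at most $\alpha$. Each SGD step uses one query. Hence training costs at most $N_0$, and a deletion costs at most $U_0=O(1+N^2/n)$. ∎

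## 7 Discussion

The dimension-free expected cost of [U+21] can be made a worst-case guarantee for deletions, but not for the full set of edits considered there. Three questions remain.

1. **Moderate dimension:** Theorem 1 requires a dimension much larger than $n$. It does not cover the range in which the noisy algorithms of [U+21, UA23] are preferable. The optimal worst-case cost in that range is open.
2. **Logarithmic factors:** Theorems 1 and 2 differ by $O(\log^4n)$. Closing this gap would determine exactly how much additional data helps.
3. **Other resources:** Our bounds count oracle queries. Algorithm 3 may erase a long stored trajectory during one deletion, and this is not charged. It would be useful to know the optimal worst-case cost when memory writes are counted too.

## A Proofs for Section 5.1

### A.1 Proof of Proposition 1

Write $x=x[w]$, so that $\|x\|\le1$.

**Accuracy forces correlation at the last level.** Let $\bar r=\frac1n\sum_i(A_ix-b)$. Since $h$ is convex and increasing, $h(\|\bar r\|)\le F_S(w)\le2\alpha$. Also $h(s)\ge\min\{Ls^2/8,Gs/4\}$. With $D=2$, this gives
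$$\|\bar r\|\le\max\{8/\sqrt\kappa,\;16/\sqrt N\}\le16/\sqrt K .$$

Let $\bar e=\frac1n\sum_{i=1}^ne_i$, which has norm $n^{-1/2}$. Pair $\bar r$ with $(e_0^{\otimes(t-1)})_{t=1}^T$, a vector of norm $\sqrt T$. The terms containing $\theta$ telescope, and the inner product equals
$$\theta\big(\langle x_T,e_0^{\otimes T}\rangle-c\big)+\sum_{t=1}^T\big\langle x_t,\bar e\otimes e_0^{\otimes(t-1)}\big\rangle .$$
The sum has absolute value at most $\sqrt{T/n}\le\sqrt{T/K}$. Since $\theta=68T/\sqrt K$,
$$\langle x_T,e_0^{\otimes T}\rangle\ge c-\frac{17\sqrt{T/K}}{\theta}=\frac{3c}4.\tag{2}$$

**Removing the heavy letters.** Let $H$ be the set of heavy letters, and suppose for contradiction that $|H|\le k/(32T^2)$. Put
$$a=e_0-\theta\sum_{i\in H}e_i,\qquad\text{so that}\qquad\langle a,v_i\rangle=\theta\,\mathbf 1\{i\notin H\}.$$
Since $\langle a,e_0\rangle=1$,
$$\|a^{\otimes T}-e_0^{\otimes T}\|^2=(1+|H|/k)^T-1\le\frac{2T|H|}k\le\frac{c^2}{16}.$$
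Thus $\|a^{\otimes T}\|\le2$, and (2) gives $\langle x_T,a^{\otimes T}\rangle\ge c/2$.

**Counting words.** Call a word *light* if it has length $T$ and contains no heavy letter. There are at most $nU^{T-1}$ visible light words: there are $n$ choices for the last letter, and then at most $U$ choices for each preceding letter.

Choose $y=\sum_\omega y_\omega v_\omega$ with $\|x-y\|\le\gamma$. By (1), $|y_\omega|\le|\langle x,e_\omega\rangle|+\gamma$. Therefore
$$\frac c2-2\gamma\le\langle y_T,a^{\otimes T}\rangle=\theta^T\sum_{\omega\text{ light}}y_\omega\le\theta^T\sqrt{nU^{T-1}}+2\gamma n^T .$$
The last step applies Cauchy–Schwarz to the visible words and uses $|\langle x,e_\omega\rangle|\le\gamma$ for the others.

Since $2\gamma+2\gamma n^T\le c/4$, we obtain $nU^{T-1}\ge k^T/(16T)$. But the definition of $U$ gives $nU^{T-1}=k^T/64^{T-1}$, which is smaller for every $T\ge2$. ∎

### A.2 Arbitrary algorithms

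**Lemma 1.** *Let $R$ be Haar distributed and $d>2q$. Suppose a randomized algorithm queries $f_R$ at $(w_1,i_1),\dots,(w_{r-1},i_{r-1})$ and outputs $w_r$, where $r\le q$ may be random. The run can be realized together with independent standard Gaussian vectors $\Gamma_1,\dots,\Gamma_q\in\mathbb R^d$ so that, almost surely, for every $s\le r$,*
$$Rw_s\in\operatorname{span}\big(\{\Gamma_t:t\le s\}\cup\{\nabla\phi_{i_t}(Rw_t):t<s\}\big).$$

*Proof.* Fix the algorithm's coins. We reveal the restriction of $R$ to a growing subspace $V$, initially zero. We maintain two invariants. First, $RV$ is the span of the Gaussians and gradients generated so far. Second, given everything revealed, $R$ is uniform among the orthogonal maps extending its restriction to $V$.

When the algorithm chooses $w_s$, pick a unit vector $u\perp V$ such that $w_s\in V+\mathbb Ru$. This is possible because $\dim V\le2q<d$. Conditionally, $Ru$ is uniform on the unit sphere of $(RV)^\perp$. Generate it by drawing a fresh $\Gamma_s$, projecting onto $(RV)^\perp$ and normalizing. Add $u$ to $V$. This adds $\Gamma_s$ to $RV$, and $Rw_s$ now lies in the required span.

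If $w_s$ is a query, the value $\phi_{i_s}(Rw_s)$ and the vector $\nabla\phi_{i_s}(Rw_s)$ are now determined. If this vector is outside $RV$, let $u'$ be its normalized component orthogonal to $RV$. Reveal $R^\top u'$, which is conditionally uniform on the unit sphere of $V^\perp$, and add it to $V$. The oracle's answer $R^\top\nabla\phi_{i_s}(Rw_s)$ is then determined.

Each step reveals the image or preimage of a vector fixed by the past, according to its conditional law. This preserves both invariants. At the end, sample the rest of $R$ and any unused Gaussians. ∎

### A.3 Proof of Proposition 2

For part 1, apply Lemma 1 to the learner. For part 2, apply it to the learner followed by the insertion, stopping with output zero if the insertion attempts more than $\lfloor U\rfloor$ queries. In both cases $r\le Q+\lfloor U\rfloor+1\le q$.

Discard the coordinates that the losses ignore. Each $\Gamma_s$ becomes a $p\times M$ Gaussian matrix. Stack these into a $pq\times M$ matrix $\Gamma$. For a set $\Omega$ of words, define the linear space
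$$E(\Omega)=\big\{[y,0]+Z\Gamma:\ y\in\operatorname{span}\{v_\omega:\omega\in\Omega\},\ Z\in\mathbb R^{p\times pq}\big\}.$$
It contains every $\Gamma_s$.

**Closure under gradients.** Call $\Omega$ *$i$-closed* if $\Omega$, together with the empty word, is closed under deleting the first letter and under prepending $i$, up to length $T$. We claim that in this case $\nabla\phi_i$ maps $E(\Omega)$ into itself.

The gradient $\nabla\phi_i(X)$ is a scalar multiple of $A_i^\top A_iX-[A_i^\top b,0]$. We have $A_i^\top b=\theta c\,v_i$, and $A_i^\top A_iZ\Gamma$ again has the form $Z'\Gamma$. Finally, let $\omega'$ be $\omega$ without its first letter. Since $C_i^\top y=v_i\otimes y$,
$$A_i^\top A_iv_\omega\in\operatorname{span}\{v_{\omega'},\,v_\omega,\,v_{i\omega'},\,v_{i\omega}\},$$
where strings of length $0$ or $T+1$ are omitted. This proves the claim.

**The Gaussian part is small in the first column.** Write $\Gamma=[\Gamma',\Gamma'']$, where $\Gamma'$ is the first column. We use two standard bounds [DS01], each of which fails with probability at most $e^{-t^2/2}$. A standard Gaussian vector in $\mathbb R^{d_1}$ has norm at most $\sqrt{d_1}+t$. A $d_1\times d_2$ standard Gaussian matrix with $d_1\le d_2$ has least singular value at least $\sqrt{d_2}-\sqrt{d_1}-t$.

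Take $t=\sqrt{pq}$. With probability at least $1-\delta_0$,
$$\|\Gamma'\|\le2\sqrt{pq},\qquad\sigma_{\min}(\Gamma'')\ge\sqrt{M-1}-2\sqrt{pq}\ge2\sqrt{pq}/\gamma .$$
On this event, suppose $X=[y,0]+Z\Gamma$ has $\|X\|_F\le1$. Its last $M-1$ columns give $\|Z\|_F\,\sigma_{\min}(\Gamma'')\le1$, and hence $\|Z\Gamma'\|\le\gamma$. So, simultaneously for all $\Omega$:

> $(*)$ If $X\in E(\Omega)$ and $\|X\|_F\le1$, then the first column of $X$ is within distance $\gamma$ of $\operatorname{span}\{v_\omega:\omega\in\Omega\}$.

**Part 1.** The set $\Omega$ of all words is $i$-closed for every $i$. By Lemma 1 and induction, all rotated queries, their gradients and the rotated output lie in $E(\Omega)$. Apply $(*)$.

**Part 2.** Let $\Omega_0$ be the set of words not containing $j$. It is $i$-closed for every $i\ne j$, so all rotated queries and gradients from training lie in $E(\Omega_0)$.

Consider a run in which the insertion costs at most $U$. Let $I$ be the set of points it queries, so $|I|\le U$. Let $\Omega_I$ consist of the words formed by a string over $I$ followed by a string not containing $j$, either of which may be empty. This set contains $\Omega_0$ and is $i$-closed for every $i\in I$. The same induction places the rotated output in $E(\Omega_I)$. The induction is carried out separately for each run, so $I$ may be chosen adaptively.

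By $(*)$ and (1), every visible word belongs to $\Omega_I$. In such a word, any letter immediately before $j$ belongs to $I$. Hence $j$ is not heavy. ∎

## B Proofs for Section 5.2

### B.1 Proof of Proposition 3

Write $F=F_S$, and let $w^*$ minimize $F$ over $\mathcal W$. For a node at height $j$, let
$$\xi=g-\nabla F(w),\qquad\varepsilon_j=\mathbb E\operatorname{gap}(w),\qquad\nu_j^2=D^2\,\mathbb E\|\xi\|^2 .$$
Put $\beta=LD^2/m$ and $a_j=GD/\sqrt{m2^j}+50\beta$. We prove by induction that
$$\mathbb E\xi=0,\qquad\nu_j\le a_j,\qquad\varepsilon_j\le2a_j .$$

At a leaf, the standard SGD bound gives $\varepsilon_0\le GD/\sqrt m$. The gradient estimate uses fresh samples, so $\mathbb E\xi=0$ and $\nu_0\le GD/\sqrt m$.

**Variance at an internal node.** A convex $L$-smooth function $\phi$ on $\mathbb R^d$ satisfies [Nes04, Theorem 2.1.5]
$$\|\nabla\phi(u)-\nabla\phi(w^*)\|^2\le2L\big(\phi(u)-\phi(w^*)-\langle\nabla\phi(w^*),u-w^*\rangle\big).$$
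Averaging over $z$ and using optimality of $w^*$ gives, for $u\in\mathcal W$,
$$\mathbb E_z\|\nabla f(u,z)-\nabla f(w^*,z)\|^2\le2L\operatorname{gap}(u).\tag{3}$$

Let $\bar\xi$ be the average of the two children's gradient errors, and let $\Delta$ be the average of their gaps. The errors are independent and centered, so $D^2\,\mathbb E\|\bar\xi\|^2=\nu_{j-1}^2/2$.

Condition on the children. Then $\hat g(u,z)=\nabla F(u)+\bar\xi+\zeta$ with $\mathbb E_z\zeta=0$. Bound the variance by the second moment of the $z$-dependent part of $\hat g$, add and subtract $\nabla f(w^*,z)$, and apply (3). This yields
$$\mathbb E_z\|\zeta\|^2\le4L\big(\operatorname{gap}(u)+\Delta\big).\tag{4}$$

**The merged model.** Let $\tilde F(u)=F(u)+\langle\bar\xi,u\rangle$, and consider one step from $u$ to $u^+$. Smoothness, convexity and the projection inequality give
$$\tilde F(u^+)-\tilde F(w^*)\le\frac{21L}2\big(\|u-w^*\|^2-\|u^+-w^*\|^2\big)-10L\|u^+-u\|^2-\langle\zeta,u^+-w^*\rangle .$$
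The last two terms are at most $\|\zeta\|^2/(40L)-\langle\zeta,u-w^*\rangle$, and this inner product has mean zero. Also $\operatorname{gap}(u^+)\le\tilde F(u^+)-\tilde F(w^*)+D\|\bar\xi\|$. Summing over the steps and using (4),
$$\sum_{t=1}^m\mathbb E\operatorname{gap}(u_t)\le\frac{21LD^2}2+mD\|\bar\xi\|+\frac1{10}\sum_{t=0}^{m-1}\big(\mathbb E\operatorname{gap}(u_t)+\Delta\big).$$

By convexity, $\operatorname{gap}(u_0)\le\Delta$ and $\operatorname{gap}(w)\le\frac1m\sum_{t=1}^m\operatorname{gap}(u_t)$. Rearranging and averaging over the children gives
$$\varepsilon_j\le\frac{10}9\Big(\frac{\nu_{j-1}}{\sqrt2}+10.5\beta+\frac{\varepsilon_{j-1}}5\Big).$$
Since $a_{j-1}\le\sqrt2a_j$ and $\beta\le a_j/50$, the right side is at most $\frac{10}9(1+0.21+0.57)a_j\le2a_j$.

**The merged gradient.** The new error is $\bar\xi$ plus an average of $m$ conditionally independent, centered terms. It is therefore centered, and (4) gives
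$$\nu_j^2\le\frac{\nu_{j-1}^2}2+4\beta(\varepsilon_j+\varepsilon_{j-1})\le\frac{a_{j-1}^2}2+16\beta a_{j-1}\le\frac{(a_{j-1}+16\beta)^2}2 .$$
As $66/\sqrt2<50$, we conclude that $\nu_j\le a_j$. The case $j=J$ is the proposition. ∎

### B.2 Proof of Proposition 4

**Exactness.** The insertion rule maps pairs $(\pi,i)$ bijectively to orderings of the enlarged dataset. Under the deletion rule, each ordering of the smaller dataset has exactly $s$ preimages. Both rules therefore leave $\pi$ uniform and independent of $\psi$. The law of $\psi$ does not depend on the dataset. The rest of the state is the same deterministic function of $(\psi,\pi)$ as in training.

**Cost.** In an insertion, slot $\sigma$ can change only if $\psi_{s+1}(\sigma)\in\{i,s+1\}$. In a deletion, it can change only if $\psi_s(\sigma)\in\{i,s\}$. So at most $2\ell$ slots change. Each affects at most $J+1$ nodes, and each node costs at most $6m$.

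**Accuracy.** Before conditioning, the values $\psi_s(\sigma)$ are independent and uniform on $[s]$ for each fixed $s$. Proposition 3 therefore applies.

Each load $|\psi_s^{-1}(i)|$ is binomial with mean at most $1024$. It exceeds $\ell$ with probability at most $(1024e/\ell)^\ell\le2^{-\ell}$. There are at most $4n^2$ loads, so $\psi$ is balanced with probability at least $1/2$. Excess risk is nonnegative, so conditioning on this event at most doubles its expectation. ∎

## C Proof for Section 5.3

### Proof of Proposition 5

**Exactness.** Let $S'=S\setminus\{z\}$. The survival probability in Algorithm 3 is at most one because $|S|\ge n/2$. For each $z'\in S'$, a given position holds $z'$ and survives with probability
$$\frac1{|S|}\cdot\frac{\lambda}{1-1/|S|}=\frac\lambda{|S'|}.$$
Positions are independent of one another and of $\tau$. Hence, given $\tau_0$, the retained points are independent and uniform on $S'$, and
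$$\Pr(\tau_0\ge s)=P(s)\lambda^s .$$

Let $\tau'$ be the new length. For $s\le\min\{U_0,N_0\}$, we have $\Pr(\tau'\ge s)=1=P(s)$. For $U_0<s\le N_0$,
$$\Pr(\tau'\ge s)=P(s-U_0)\lambda^{s-U_0}=P(s).$$
Thus $\tau'$ has the law of $\tau$, and given $\tau'$ the samples are independent and uniform on $S'$. The state is a deterministic function of this sample sequence, so it has the law of fresh training.

**Accuracy.** Projected gradient descent with steps $D/(G\sqrt t)$ has regret at most $\frac32GD\sqrt\tau$ after $\tau$ steps [Haz16, Theorem 3.1]. Given $\tau$, the expected excess risk is therefore at most $\frac32GD/\sqrt\tau$.

For $s\le N_0$,
$$1-P(s)\le\frac2n\sum_{l\ge1}(s-lU_0)_+\le\frac{s^2}{nU_0}\le\frac{s^2}{N_0^2}.$$
For integers $1\le s<N_0$, this gives $\Pr(\tau\le s)=1-P(s+1)\le4s^2/N_0^2$. Hence $\Pr(\tau\le yN_0)\le4y^2$ for $0<y<1$, and
$$\mathbb E\sqrt{N_0/\tau}\le1+\int_1^\infty4u^{-4}\,du=\frac73 .$$
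The expected excess risk is at most $\frac72GD/\sqrt{N_0}$. ∎
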